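# Phase transitions in Boolean linear problems at small and large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 0/1 solutions of $M$ random homogeneous equations in $N$ unknowns, with independent symmetric coefficients $0,\pm1$ and on average $c$ unknowns per equation. Annealed and replica calculations suggest a Van der Waals phase diagram in the plane $(c,\alpha=N/M)$. We give rigorous results for the quenched system. For $c\le3.8$ the entropy is continuously differentiable in $\alpha$ and the density of a typical solution is continuous. For $c\ge12$ every subsequential thermodynamic limit has a first order transition. For all sufficiently large $c$ the limit exists and has exactly one first order transition, given by a Maxwell construction. As $c\to\infty$ it lies at $\alpha_*=\log(\pi ec/2)/\log4+o(1)$, about $0.22$ above the annealed value, and dense solutions first appear within $o(1)$ of it.

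## 1. Introduction

A random combinatorial problem can be treated as a disordered system whose thermodynamic potential is the logarithm of the number of solutions [2]. The average of the number itself, the annealed average, is often easy to compute, but it may be carried by rare instances. Typical instances are described by the average of the logarithm, the quenched average. A transition of the first need not be a transition of the second.

Colabrese, De Martino, Leuzzi and Marinari [1] studied sparse homogeneous linear systems in non-negative integers from this point of view. For Boolean unknowns they obtained the phase diagram of a Van der Waals fluid. There is a gas, in which solutions contain few ones, and a liquid, in which they contain many. Above a critical connectivity the two are separated by a first order line. Their derivation rests on the annealed average and on a replica calculation with one scalar order parameter.

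We ask whether the quenched Boolean system has this transition, whether it has only one, and where it lies. We prove the following.

* For $c\le3.8$ there is no first order transition at any $\alpha$ (Theorem 1).
* For $c\ge12$ there is at least one, in every subsequential limit (Theorem 2).
* For sufficiently large $c$ there is exactly one. We locate it up to $o(1)$ as $c\to\infty$, and it differs from both the annealed and the replica prediction (Theorem 3).
* For sufficiently large $c$ the same line gives, up to $o(1)$, the threshold for the existence of a dense solution. Above it, up to $\alpha=c/(3\log c)$, typical solutions lie in small isolated clusters (Theorem 4).

Our starting point is that a gauge transformation of Nishimori type [3] turns the Boolean system into the noiseless case of sparse code division multiple access. That inference problem was studied by Montanari and Tse [4] and by Raymond and Saad [5]. The latter wrote its replica symmetric equations in the same gauge and observed coexisting solutions numerically. For soft noise, Montanari [6] related the true marginals to the fixed points of such equations. Coja-Oghlan, Krzakala, Perkins and Zdeborová [7] proved variational formulas for sparse inference problems under a convexity hypothesis. At finite $c$ the order parameter is a probability measure, and these results do not determine whether it jumps, or how often.

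Several of our tools are borrowed. Section 3.2 adapts the method of [6] to hard constraints, together with the use of a side channel to obtain concentration [8, 9]. Locating a jump by an area rule comes from [10, 11]. Comparing ordered fixed points through their Bhattacharyya parameters is a technique of coding theory [12]. The new ingredient is a set of inequalities for sums of Bernoulli variables, which control the fixed point equation at finite connectivity.

Section 2 introduces the ensemble and the gauge transformation. Section 3 passes from the annealed bound to the quenched equation of state and its consequences. Section 4 concerns the solutions of a single instance. The inequalities are proved in the Appendix.

## 2. The model

The system is
$$\sum_{j=1}^N\xi_{j,\mu}n_j=0,\qquad \mu=1,\dots,M,\qquad n_j\in\{0,1\}, \tag{1}$$
abbreviated $\xi n=0$. The coefficients are independent. Each equals $+1$ or $-1$ with probability $c/2N$ apiece, and $0$ otherwise. We let $N\to\infty$ with $c$ fixed and $M/N\to\gamma=1/\alpha$; "with high probability" (w.h.p.) refers to this limit. We think of the equations as arriving one at a time.

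Let $\mathcal S(\xi)$ be the set of solutions and $Z=|\mathcal S(\xi)|\ge1$. The *density* of $n$ is $N^{-1}\sum_jn_j$. Logarithms are natural, and $h$ is the binary entropy.

For $x\in\{0,1\}^N$ put $\xi^x_{j,\mu}=(1-2x_j)\xi_{j,\mu}$. Addition modulo 2 satisfies $(x\oplus n)_j=x_j+(1-2x_j)n_j$, so
$$n\in\mathcal S(\xi^x)\iff \xi(x\oplus n)=\xi x. \tag{2}$$
Take $x$ uniform and independent of $\xi$, so that $\xi^x$ has the law of $\xi$. Put $y=\xi x$, and let $D_M$ consist of the coefficients $\xi_\mu$ and the values $y_\mu$ for $\mu\le M$. By (2), the law of $x$ given $D_M$ is uniform on $x\oplus\mathcal S(\xi^x)$. A uniformly chosen solution of (1) therefore has the law of $x\oplus x'$, where $x,x'$ are independent samples given $D_M$. Moreover $\mathbb E\log Z=H(x\mid D_M)$, and the entropy removed by one more equation is
$$\phi_M=H(y_{M+1}\mid \xi_{M+1},D_M). \tag{3}$$

This quantity is non-increasing in $M$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [13], and an equation with $K$ terms gives $v=K/4$. By Jensen's inequality,
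$$0\le\phi_M\le\Phi_c:=\tfrac12\log\left(\tfrac{\pi e}2\left(c+\tfrac13\right)\right).$$
Let $s_N(\gamma)$ interpolate $N^{-1}\mathbb E\log Z$ linearly between the points $\gamma=M/N$. It is convex and $\Phi_c$-Lipschitz, and
$$s_N(0)=\log2,\qquad s_N(\gamma)\ge\max(0,\ \log2-\gamma\Phi_c). \tag{4}$$

Let $\mathcal P$ be the compact space of probability measures on $[0,1]$ that are invariant under $p\mapsto1-p$. For $\rho\in\mathcal P$ define
$$r(\rho)=\int2p(1-p)\,d\rho,\qquad b(\rho)=\int2\sqrt{p(1-p)}\,d\rho,\qquad\text{so that}\quad \tfrac12b^2\le r\le\tfrac12b. \tag{5}$$
Put $p_j=\mathbb P(x_j=1\mid D_M)$ and $\hat\rho_M=\frac1{2N}\sum_j(\delta_{p_j}+\delta_{1-p_j})$. The mean density of a uniform solution is $\mathbb E\,r(\hat\rho_M)$. Since $p_j$ is a martingale in $M$, both $\mathbb E\,r(\hat\rho_M)$ and $\mathbb E\,b(\hat\rho_M)$ are non-increasing.

By the Arzelà–Ascoli and Helly theorems, every sequence of sizes has a subsequence along which $s_N(\gamma)$, $\mathbb E\,r(\hat\rho_{\lfloor\gamma N\rfloor})$ and $\mathbb E\,b(\hat\rho_{\lfloor\gamma N\rfloor})$ converge for all $\gamma$. We call the resulting functions $(s,r_\infty,b_\infty)$ a *subsequential limit*. A point $\gamma>0$ is *regular* if $s$ is differentiable there; all but countably many points are regular. A *first order transition* is a point where $s$ has a corner and $r_\infty$ has a jump.

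## 3. The disorder average

### 3.1. The annealed bound

For $N\ge2c$, a vector of density $r$ satisfies one equation with probability
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\frac cN(1-\cos\lambda)\Big)^{rN}d\lambda\le e^{-g(cr)},\qquad g(t)=t-\log I_0(t),$$
where $I_0$ is the modified Bessel function. The expected number of solutions of density $r$ is thus at most $e^{Nf_\gamma(r)+o(N)}$, where
$$f_\gamma(r)=h(r)-\gamma g(cr) \tag{6}$$
is the annealed exponent of [1]. W.h.p. no solution has its density in a given compact set on which $f_\gamma<0$.

Since $e^{-g}$ is the Laplace transform of $1-\cos\lambda$, the function $g$ is increasing and concave. The series of $I_0$ gives $g(t)\ge t-t^2/4$, and hence $g(t)\ge\frac34\min(t,1)$. Also $g(t)=\frac12\log(2\pi t)+o(1)$ as $t\to\infty$. For sufficiently large $c$ it follows that
$$f_\gamma<0\ \text{ on }\ \begin{cases}[c^{-3},1]&\text{if }\alpha\le\frac12\log c,\\ [c^{-3},\frac1{25}]&\text{if }\alpha\le\log c,\\ [c^{-2},c^{-1}]&\text{if }\alpha\le c/(3\log c).\end{cases} \tag{7}$$
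Indeed, for $r\le c^{-1/10}$ compare $h(r)\le r\log(e/r)$ with $\frac34\gamma\min(cr,1)$. For larger $r$ use $g(cr)\ge0.45\log c$, together with $h(\frac1{25})<0.17$ and $\log2<0.9$.

### 3.2. The quenched case: the cavity equation

Given $\rho\in\mathcal P$, draw a Poisson($c$) number of independent samples $p_i$ from $\rho$. Let $z=(z_k)$ be the law of a sum $\zeta$ of independent Bernoulli($p_i$) variables, and set
$$F(\rho)=-\mathbb E\sum_kz_k\log z_k,\qquad J(\rho)=1-\mathbb E\sum_k\sqrt{z_kz_{k+1}}.$$
Call $(z,x_0+\zeta)$ an *observation* of a bit $x_0$. Let $T_\gamma\rho\in\mathcal P$ be the law of the conditional probability that a uniform bit equals 1, given a Poisson($c\gamma$) number of independent observations.

We will use one elementary fact twice. If a bit and a finitely valued variable $w$ have joint law $P$, the mean of a continuous function $\varphi$ of the conditional probability of the bit is
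$$\sum_w\big(P(0,w)+P(1,w)\big)\,\varphi\Big(\frac{P(1,w)}{P(0,w)+P(1,w)}\Big). \tag{8}$$
This is uniformly continuous in $P$, and it is concave in $P$ when $\varphi$ is concave.

Fix a subsequential limit and a regular point $\gamma$, and let $M/N\to\gamma$. We show that the system is described by a fixed point of $T_\gamma$.

**Stability.** With probability $a_N\to ce^{-c}$ an equation has a single term, and then it reveals a uniformly chosen bit. Let $M_1<M_2$, with marginals $p_j$ and $p'_j$. Keeping only these equations in (3) and applying Pinsker's inequality gives
$$\begin{aligned}\frac{\phi_{M_1}-\phi_{M_2}}{a_N}&\ge\frac1N\sum_j\big[H(x_j\mid D_{M_1})-H(x_j\mid D_{M_2})\big]\\&\ge\frac2N\sum_j\mathbb E(p_j-p'_j)^2=\mathbb E\big[r(\hat\rho_{M_1})-r(\hat\rho_{M_2})\big].\end{aligned} \tag{9}$$
By convexity, $\phi_M\to-s'(\gamma)$. Also by convexity, the left side of (9) with $M_{1,2}=\lfloor(\gamma\mp\varepsilon)N\rfloor$ tends to zero as $N\to\infty$ and then $\varepsilon\to0$. So $r_\infty$ is continuous at regular points. By the last equality in (9) and the uniform continuity of $\sqrt{p(1-p)}$, the function $b_\infty$ is continuous wherever $r_\infty$ is.

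**Decorrelation.** Let $j_1,j_2,\dots$ be independent uniform indices, on which all entropies are conditioned, and let $m=\lfloor\delta N\rfloor$. The next $\lceil2\delta N/a_N\rceil$ equations reveal w.h.p. at least $m$ uniformly chosen bits. The first inequality in (9) therefore gives
$$\lim_{\delta\to0}\limsup_N\ \max_{k\le m}I(x_{j_k};x_{j_1},\dots,x_{j_{k-1}}\mid D_M)=0. \tag{10}$$
Apply the chain rule and Pinsker's inequality. For fixed $k$, the law of $(x_{j_1},\dots,x_{j_k})$ given $D_M$ is then within $o(1)$ of the product of its marginals, in expected total variation.

**Self-averaging.** Fix $\theta\in(0,1)$. Let $O_i=x_{j_i}\oplus\omega_i$, with independent Bernoulli($\frac{1-\theta}2$) noises $\omega_i$. By (2),
$$V_m:=-\log\mathbb P\big(x\mid D_M,(j_i,O_i)_{i\le m}\big)=\log\sum_{n\in\mathcal S(\xi^x)}\ \prod_{i\le m}\Big(\frac{1-\theta}{1+\theta}\Big)^{(1-2\omega_i)n_{j_i}}.$$
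This is a function of independent inputs: the equations of $\xi^x$ and the pairs $(j_i,\omega_i)$. Deleting a pair changes it by a bounded amount. Deleting equation $\mu$ changes it by $-\log\mathbb P(y_\mu\mid\xi_\mu,\text{other data})$. The second moment of this change is at most $c+1$, because an equation with $K$ terms allows $K+1$ values of $y_\mu$, and $u\log^2u\le1$ on $[0,1]$. The Efron–Stein inequality gives $\operatorname{Var}V_m=O(N)$. The case $m=0$ gives $\operatorname{Var}\log Z=O(N)$, at regular points or not.

Let $U_m$ be the entropy of $(O_1,\dots,O_m)$ given the realised value of $D_M$, averaged over the indices. Then
$$U_m=\mathbb E[V_0-V_m\mid D_M]+m\,h\big(\tfrac{1-\theta}2\big),$$
so $\operatorname{Var}(U_m/m)\to0$. Subadditivity gives $U_1-U_m/m\ge0$. By the chain rule and data processing, the mean of this difference is at most the maximum in (10). Hence $U_1-\mathbb EU_1\to0$ in probability. Now
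$$U_1=\log2-\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}\int(2p-1)^{2k}\,d\hat\rho_M,$$
and the values of this expression at rational $\theta$ determine an element of $\mathcal P$. So every limit in distribution of $\hat\rho_M$ is deterministic. Pass to a further subsequence along which $\hat\rho_M\to\rho$ in probability. By (9), the limit is the same for all sequences with $M/N\to\gamma$.

**Density and entropy.** By decorrelation, the density of $x\oplus x'$ has vanishing variance given $D_M$. The density of a uniform solution therefore tends to $r(\rho)$ in probability. In particular, w.h.p. at least half of the solutions have density near $r(\rho)$, and Markov's inequality gives $s(\gamma)\le f_\gamma(r(\rho))$.

A new equation contains an asymptotically Poisson($c$) number of uniformly chosen bits. A coefficient $-1$ replaces $x_j$ by $1-x_j$, up to a known shift. Decorrelation and (3) thus give $\phi_M\to F(\rho)$. Equations with many terms are negligible here, since one with $K$ terms contributes at most $\log(K+1)$.

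**The fixed point.** The variable $x_N$ occurs in an asymptotically Poisson($c\gamma$) number of equations. Given that this number is $k$, the other equations form a system of size $M-k$ conditioned not to contain $x_N$. That condition has probability tending to $e^{-c\gamma}>0$. So the conditioned system still decorrelates, and its empirical measure still tends to $\rho$.

Given the data of this system, the $k$ remaining equations are therefore, up to $o(1)$ in total variation, independent observations of $x_N$ whose parameters $p_i$ are sampled from its empirical measure. By (8), the law of $p_N$ tends to $T_\gamma\rho$. The symmetrised law of $p_N$ is $\mathbb E\hat\rho_M$, which tends to $\rho$. We have proved:

**Proposition.** *For every subsequential limit and every regular $\gamma$ there is $\rho\in\mathcal P$ with*
$$T_\gamma\rho=\rho,\quad r_\infty(\gamma)=r(\rho),\quad b_\infty(\gamma)=b(\rho),\quad -s'(\gamma)=F(\rho),\quad s(\gamma)\le f_\gamma(r(\rho)).$$
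*Along the subsequence, $N^{-1}\log Z\to s(\gamma)$ in probability for all $\gamma$, and the density of a uniform solution tends to $r_\infty(\gamma)$ in probability for regular $\gamma$. Every jump of $b_\infty$ at a point $\gamma>0$ is a first order transition.*

### 3.3. The equation of state

For a uniform bit sent through a channel $W$, the mean of $2\sqrt{p(1-p)}$ is $\sum_w\sqrt{W(w|0)W(w|1)}$. This is multiplicative over independent channels, and it equals $1-J(\rho)$ for one observation. Hence
$$b(T_\gamma\rho)=e^{-c\gamma J(\rho)},\qquad\text{and at a fixed point}\qquad \alpha=c\,\frac{J(\rho)}{\log(1/b(\rho))}. \tag{11}$$
This is the exact counterpart of the equations of state in [1]. It is not closed, because $J$ is not a function of $b$.

Write $\rho_0\preceq\rho_1$ if $\int\varphi\,d\rho_0\le\int\varphi\,d\rho_1$ for all continuous concave $\varphi$. The Appendix proves the following estimates, which take the place of a closed equation. For all $\rho\in\mathcal P$,
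$$e^{-cb(\rho)/2}\le J(\rho)\le\frac1{c\,r(\rho)}, \tag{12}$$
$$\mathbb E\,H\big(\mathrm{Bin}(\nu,\tfrac12)\big)\le F(\rho)\le\min\big(c\,b(\rho),\Phi_c\big), \tag{13}$$
where $\nu$ is Poisson with mean $c\big(1-\sqrt{1-2r(\rho)}\big)$. If $\rho_0\preceq\rho_1$ and $\rho_t=(1-t)\rho_0+t\rho_1$, then
$$-\frac d{dt}J(\rho_t)\le\frac c2\big(b(\rho_1)-b(\rho_0)\big)\min\Big\{\frac{10}7J(\rho_t),\ \frac{1280}{c^2r(\rho_t)^2}\Big\}. \tag{14}$$

The joint law of a bit and its observed sums is affine in each $p_i$. By (8), $T_\gamma$ preserves $\preceq$, and $T_\gamma\rho$ is continuous in $(\gamma,\rho)$. Iteration from the least element $\frac12(\delta_0+\delta_1)$ and from the greatest element $\delta_{1/2}$ therefore produces a least fixed point $\rho^-_\gamma$ and a greatest fixed point $\rho^+_\gamma$.

Let $\rho_0\preceq\rho_1$ be fixed points, and put $\Delta=b(\rho_1)-b(\rho_0)$ and $u_t=c\gamma J(\rho_t)$. By (11) and (14),
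$$\Delta=\int_0^1\frac d{dt}e^{-u_t}\,dt\le\Delta\cdot\sup_t\ \min\Big\{\frac{5c}7u_te^{-u_t},\ \frac{640\gamma}{r(\rho_t)^2}\Big\}. \tag{15}$$
If the supremum is less than 1, then $\Delta=0$. This forces $\rho_0=\rho_1$, because for any $C^2$ function $\varphi$ both functions $C\sqrt{p(1-p)}\pm\varphi$ are concave when $C$ is large.

### 3.4. The quenched case for $c\le3.8$

Since $ue^{-u}\le1/e$ and $5\cdot3.8<7e$, inequality (15) gives $\rho_\gamma^-=\rho_\gamma^+$ for every $\gamma$. The fixed point $\rho_\gamma$ is thus unique, and by compactness it is continuous in $\gamma$. Every subsequential limit satisfies $s(0)=\log2$ and $-s'=F(\rho_\gamma)$ almost everywhere. So all limits coincide and all points are regular.

**Theorem 1.** *Let $0<c\le3.8$. For every $\gamma>0$ the map $T_\gamma$ has a unique fixed point $\rho_\gamma$. In probability,*
$$\frac1N\log Z\to\log2-\int_0^\gamma F(\rho_u)\,du,$$
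*and the density of a uniform solution tends to $r(\rho_\gamma)$. The first limit is continuously differentiable in $\gamma$ and the second is continuous.*

### 3.5. The quenched case for $c\ge12$

Set
$$b_0=\frac3{5c},\qquad \gamma_1=\frac{1.35}c\log\frac{5c}3.$$
By (11) and (12), every fixed point satisfies $e^{cb/2}\log(1/b)\ge c\gamma$. This fails at $b=b_0$ and $\gamma=\gamma_1$, because $e^{0.3}<1.35$. So there is an open interval $I\ni b_0$ that $b_\infty$ avoids at all regular points $\gamma\ge\gamma_1$. The same inequality shows that $b_\infty(\gamma)\to0$ as $\gamma\to\infty$.

Suppose that $b_\infty\le b_0$ at all regular $\gamma>\gamma_1$. At those points $cr\le0.3$ by (5), so $g(cr)\ge0.925\,cr$. The Proposition then gives
$$s(\gamma)\le\max_r\big[r\log(e/r)-0.925\,c\gamma r\big]=e^{-0.925\,c\gamma}.$$
Letting $\gamma\downarrow\gamma_1$ and using (4), we obtain
$$\log2-\gamma_1\Phi_c\le e^{-0.925\,c\gamma_1}.$$
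At $c=12$ we have $\gamma_1=0.33701\ldots$ and $\Phi_c=1.98194\ldots$. The left side exceeds $0.0251$, while the right side is below $0.0238$. For $c\ge12$ the right side decreases in $c$. So does $\gamma_1\Phi_c$, because $c\frac d{dc}\log(\gamma_1\Phi_c)\le\frac1{2.9}+\frac1{3.9}-1<0$. The inequality therefore fails for all $c\ge12$.

Hence $b_\infty$ lies above $I$ at some regular $\gamma>\gamma_1$, and below $I$ for large $\gamma$. It is monotone and avoids $I$ on a dense subset of $(\gamma_1,\infty)$, so it has a jump there.

**Theorem 2.** *Let $c\ge12$. Every subsequential limit has a first order transition at some $\alpha<c/(1.35\log(5c/3))$.*

For $c=12$, one of the two values simulated in [1], this gives a transition at some $\alpha<2.97$.

### 3.6. The quenched case for large $c$

Throughout this subsection $c$ exceeds a sufficiently large absolute constant. Call $\rho$ a *gas* if $r(\rho)\le c^{-3}$, and a *liquid* if $r(\rho)\ge\frac1{25}$.

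**The two branches.** We use (5), (11) and (12). If $b(\rho)\le1/c$, then $J(\rho)\ge\frac12$ and $b(T_\gamma\rho)\le e^{-c\gamma/2}$. If $b(\rho)\ge e^{-1/2}$, then $r(\rho)\ge1/(2e)$ and $b(T_\gamma\rho)\ge e^{-2e\gamma}$. Iterating from the two extreme measures gives
$$b(\rho^-_\gamma)\le e^{-c\gamma/2}\quad\text{if }\alpha\le\frac c{2\log c},\qquad\quad b(\rho^+_\gamma)\ge e^{-2e\gamma}\quad\text{if }\alpha\ge4e. \tag{16}$$
In particular, two distinct fixed points coexist when both conditions hold.

For $\alpha\le\log c$, the measure $\rho_\gamma^-$ is a gas, and it is the only gas fixed point. Indeed, its mixtures with another gas have $b\le\sqrt2\,c^{-3/2}$, and so $u_t\ge c/(2\log c)$. The first term in the minimum in (15) is then below $\frac12$.

For $\alpha\ge\frac12\log c$, the measure $\rho^+_\gamma$ is a liquid, and it is the only liquid fixed point. Here the second term in the minimum is at most $4\cdot10^5\gamma<1$. By uniqueness and compactness, each branch is continuous in $\gamma$ on the stated range.

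**Selection of the branch.** Fix a subsequential limit, and let $\rho$ be the fixed point that the Proposition gives at a regular point. Then $f_\gamma(r(\rho))\ge s(\gamma)\ge0$. By (7), $\rho$ is a gas if $\alpha\le\frac12\log c$, and it is a gas or a liquid if $\alpha\le\log c$. If $\alpha\ge\log c$, then (4) gives $h(r(\rho))\ge s(\gamma)>0.17$, so $\rho$ is a liquid.

By (13), $F\le1$ on gases and $F\ge2$ on liquids. Since $-s'$ is non-increasing, there is
$$\gamma_*\in[1/\log c,\ 2/\log c]$$
such that $\rho=\rho^+_\gamma$ at regular points below $\gamma_*$, and $\rho=\rho_\gamma^-$ at regular points above it. Also $s(\gamma)\to0$ as $\gamma\to\infty$, by (16) and the bound $s\le h(r)$. Integrating from the two ends gives
$$s(\gamma)=\begin{cases}\log2-\int_0^\gamma F(\rho^+_u)\,du,&\gamma\le\gamma_*,\\[2pt] \int_\gamma^\infty F(\rho^-_u)\,du,&\gamma\ge\gamma_*.\end{cases} \tag{17}$$
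Continuity of $s$ yields the Maxwell construction
$$\int_0^{\gamma_*}F(\rho_u^+)\,du+\int_{\gamma_*}^\infty F(\rho^-_u)\,du=\log2. \tag{18}$$
The left side is strictly increasing in $\gamma_*$ on $[1/\log c,2/\log c]$. Thus $\gamma_*$ and $s$ do not depend on the subsequence. By (17), every positive $\gamma\ne\gamma_*$ is regular.

**Position of the line.** Let $c\to\infty$. Uniformly in $u\le2/\log c$, the bounds (5) and (16) give $r(\rho_u^+)\to\frac12$. Stirling's formula gives $H(\mathrm{Bin}(k,\frac12))=\frac12\log(\pi ek/2)+o(1)$ for large $k$. So the two sides of (13) agree asymptotically, and
$$F(\rho^+_u)=\tfrac12\log(\pi ec/2)+o(1).$$
By (13) and (16), the second integral in (18) is at most $2e^{-c/(2\log c)}$. Multiplying (18) by $\alpha_*=1/\gamma_*$ now determines $\alpha_*$.

**Theorem 3.** *There is an absolute constant $c_0$ such that the following holds for $c\ge c_0$. Equation (18) has a unique root $\gamma_*=1/\alpha_*$ in $[1/\log c,2/\log c]$. For every $\gamma>0$, $N^{-1}\log Z$ converges in probability to (17), which is continuously differentiable except for a corner at $\gamma_*$. The density of a uniform solution converges in probability to*
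$$r(\rho_\gamma^-)\le\tfrac12e^{-c/(2\alpha)}\quad\text{for }\alpha<\alpha_*,\qquad\quad r(\rho_\gamma^+)\ge\tfrac12e^{-4e/\alpha}\quad\text{for }\alpha>\alpha_*,$$
*and this limit is continuous on each side of $\alpha_*$. As $c\to\infty$,*
$$\alpha_*=\frac{\log(\pi ec/2)}{\log4}+o(1). \tag{19}$$

For comparison, the two maxima of the annealed exponent (6) cross at $\alpha=\log(\pi c)/\log4+o(1)$. The true line is asymptotically higher by $\log(e/2)/\log4=0.221\ldots$. The replica symmetric function of [1] is proportional to $r\log(e/r)-\gamma g(cr)$. Its maxima cross at $\alpha\sim\frac12\log c$, which differs from (19) already in the leading term.

## 4. Solutions of single instances

The integer program considered in [1] asks for a solution of maximal density. Theorem 3 bounds its Boolean optimum from below in the liquid phase. It says nothing about rare dense solutions in the gas phase, and between the annealed line and $\alpha_*$ their expected number is exponentially large. We show that, outside a vanishing neighbourhood of $\alpha_*$, they are absent. The reason is that a solution of density $\frac12$ makes the sums of the coefficients in the equations atypically small.

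Fix $\varepsilon>0$ and let $\alpha\le\alpha_*-\varepsilon$. For any fixed $\delta>0$ and large $c$, the annealed bound excludes all densities $r\ge c^{-3}$ with $|r-\frac12|\ge\delta$. For $r\le\frac1{25}$ this is (7). For larger $r$, formula (19) gives $f_\gamma(r)\le h(r)-\log2+o(1)$.

For the remaining densities let $\varphi(u)=\min(u^2/2,A)$, and let $S_t$ be the difference of two independent Poisson($t/2$) variables. Put $w=\mathbb E\varphi(S_c/\sqrt c)$, and let $\mathbf 1$ be the all-ones vector. By the law of large numbers, the event
$$\mathcal G=\Big\{\sum_\mu\varphi\big((\xi\mathbf 1)_\mu/\sqrt c\big)\ge M(w-\delta)\Big\}$$
holds w.h.p. If $\xi n=0$, then $\xi\mathbf 1=\xi(\mathbf 1-n)$. For fixed $n$, the vector $\xi(\mathbf 1-n)$ is independent of $\xi n$. The exponential Markov inequality therefore gives, for $n$ of density $r$,
$$\mathbb P(\xi n=0,\ \mathcal G)\le e^{-MR+o(N)},\qquad R=g(cr)+w-\delta-\log\mathbb E\,e^{\varphi(S_{c(1-r)}/\sqrt c)}.$$

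Let $G$ be a standard Gaussian variable. By the central limit theorem, uniformly for $r\in[\frac14,\frac34]$ as $c\to\infty$,
$$R=\tfrac12\log(2\pi cr)+\mathbb E\varphi(G)-\log\mathbb E\,e^{\varphi(\sqrt{1-r}\,G)}-\delta+o(1).$$
At $r=\frac12$, the two Gaussian terms together tend to $\frac12-\frac12\log2$ as $A\to\infty$. Choose $A$ large, then $\delta$ small, then $c$ large. By (19) we obtain $R\ge(\alpha_*-\varepsilon/2)\log2$ whenever $|r-\frac12|\le\delta$. A union bound over the $2^N$ vectors excludes these densities too.

The gauge transformation also describes the geometry of the liquid. In Section 2, $(\xi,x')$ has the law of $(\xi,x)$, and (2) gives
$$\mathcal S(\xi^x)\oplus(x\oplus x')=\mathcal S(\xi^{x'}).$$
So if $n$ is a uniform solution, then $\mathcal S(\xi)\oplus n$ has the same law as $\mathcal S(\xi)$. The third line of (7) and Theorem 3 therefore apply to distances from $n$, just as they apply to distances from $0$.

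**Theorem 4.** *For every $\varepsilon>0$ and all sufficiently large $c$, the following hold w.h.p.*

1. *If $\alpha\le\alpha_*-\varepsilon$, every solution has density less than $c^{-3}$. If $\alpha>\alpha_*$, some solution has density at least $\frac12-\varepsilon$.*
2. *Let $\alpha_*<\alpha\le c/(3\log c)$, and let $n$ be a uniform solution. No solution lies at Hamming distance between $N/c^2$ and $N/c$ from $n$. The solutions closer than $N/c^2$ to $n$ form a vanishing fraction of all solutions.*

Related freezing phenomena have been studied for the symmetric binary perceptron [14] and for integer points of random polytopes [15].

## Conclusions

The quenched Boolean system follows the Van der Waals picture at both ends of the connectivity axis. It has no first order transition for $c\le3.8$, at least one in every subsequential limit for $c\ge12$, and exactly one for sufficiently large $c$. In the last regime a Maxwell construction is exact, provided it is applied to the fixed points of the cavity equation. In the range of Theorem 4 the liquid is clustered, and the neighbourhood of a typical solution has the same law as the neighbourhood of the zero solution.

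Several questions remain open. We do not locate a critical point in the range $3.8<c<12$, and our proof gives a very large value of $c_0$. We prove nothing about the running times observed in [1]. The identification with a conditional entropy uses both zero temperature and Boolean variables, so the other models of [1] need a different argument.

## Appendix: Sums of Bernoulli variables

We prove (12)–(14). Let $z$ be the law of a sum $\zeta$ of independent Bernoulli variables. Its support is an interval, and $z_{k-1}z_{k+1}\le z_k^2$ by Newton's inequalities. Put $B(z)=\sum_k\sqrt{z_kz_{k+1}}$. After a further Bernoulli($p$) variable is added, with $q=1-p$, this becomes
$$B_z(p)=\sum_k\sqrt{(qz_{k+1}+pz_k)(qz_k+pz_{k-1})}.$$
Only indices with $z_k>0$ contribute. For these, and for $0<p<1$, set
$$X_k=\sqrt{\frac{qz_{k+1}}{pz_k}},\qquad Y_k=\sqrt{\frac{pz_{k-1}}{qz_k}},\qquad Q_k=(1+X_k^2)(1+Y_k^2),$$
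so that $X_kY_k\le1$. Direct substitution gives
$$B_z(p)-B(z)=\sqrt{pq}\,\sum_kz_k\big(\sqrt{Q_k}-X_k-Y_k\big). \tag{A1}$$
For affine functions, $(\sqrt{\ell_1\ell_2})''=-(\ell_1'\ell_2-\ell_1\ell_2')^2/\big(4(\ell_1\ell_2)^{3/2}\big)$. Hence
$$-B_z''(p)=\frac1{4(pq)^{3/2}}\sum_kz_k\frac{(1-X_k^2Y_k^2)^2}{Q_k^{3/2}}. \tag{A2}$$

**A summation inequality.** We compare both summands with
$$L_k=\frac{1-X_kY_k}{(1+X_k)(1+Y_k)}=1-\frac{X_k}{1+X_k}-\frac{Y_k}{1+Y_k}.$$
Pairing the $X_k$ term with the $Y_{k+1}$ term gives
$$\Lambda(p):=\sum_kz_kL_k=1-\sum_k\sqrt{z_kz_{k+1}}\ \frac{\sqrt{qz_k}+\sqrt{pz_{k+1}}}{\sqrt{pz_k}+\sqrt{qz_{k+1}}}.$$
Exchanging $p$ and $q$ inverts the last fraction. Since $u+1/u\ge2$,
$$\tfrac12\big(\Lambda(p)+\Lambda(q)\big)\le1-B(z). \tag{A3}$$

**Lower bound on $J$.** Drop the index $k$. We have $Q=(X+Y)^2+(1-XY)^2$ and $\sqrt Q\ge1+XY$, so
$$\sqrt Q-X-Y=\frac{(1-XY)^2}{\sqrt Q+X+Y}\le L.$$
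By (A1), (A3) and the symmetry of $\rho$,
$$\int\big(1-B_z(p)\big)\,d\rho\ge\big(1-B(z)\big)\big(1-\tfrac12b(\rho)\big).$$
The empty sum has $B=0$. By induction, a sum of $K$ terms has $\mathbb E(1-B)\ge(1-b/2)^K$. Averaging over the Poisson variable $K$ gives $J\ge e^{-cb/2}$.

**The second derivative.** Put $A=(1-XY)/\sqrt Q$ and $D=(1+XY)/\sqrt Q\le1$. Then $A+D=2/\sqrt Q$ and $X+Y=\sqrt Q\sqrt{1-A^2}$, and therefore
$$\frac{(1-X^2Y^2)^2}{Q^{3/2}}=L\,\frac{2AD^2\big(D+\sqrt{1-A^2}\big)}{A+D}\le L\,\frac{2A\big(1+\sqrt{1-A^2}\big)}{1+A}\le\frac{10}7L.$$
The last step is the inequality $7A\sqrt{1-A^2}+2A\le5$. To check it, write $A=\cos t$ and use $2A\le\frac34+\frac43A^2$. The left side is then at most
$$\tfrac{17}{12}+\tfrac72\sin2t+\tfrac23\cos2t\le\tfrac{17}{12}+\sqrt{\tfrac{49}4+\tfrac49}<5.$$

Define
$$\Theta(z)=\sum_{k:\,z_k>0}\frac{(z_k^2-z_{k-1}z_{k+1})^2}{z_k^3},\qquad \kappa(z)=\min\Big\{\frac{10}7\big(1-B(z)\big),\ \Theta(z)\Big\}.$$
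Since $Q\ge1$, the sum in (A2) is at most $\Theta(z)$. It is also at most $\frac{10}7\Lambda(p)$. As $(\sqrt{pq})''=-1/(4(pq)^{3/2})$, inequality (A3) shows that
$$\kappa(z)\sqrt{pq}-\tfrac12\big(B_z(p)+B_z(q)\big)$$
is concave in $p$. Now let $\rho_0\preceq\rho_1$, and generate $z$ from $\rho_t$. Differentiating the Poisson series term by term gives
$$-\frac d{dt}J(\rho_t)=c\,\mathbb E\int B_z(p)\,d(\rho_1-\rho_0)\le\frac c2\big(b(\rho_1)-b(\rho_0)\big)\,\mathbb E\kappa(z).$$
This proves (14), once we show that $\mathbb E\Theta\le1280/(cr)^2$.

**Extracting fair coins.** A Bernoulli($p$) variable can be generated by tossing a fair coin with probability $2\min(p,q)$, and otherwise taking its more likely value. Given the $p_i$ and these choices, $\zeta$ is a constant plus $\mathrm{Bin}(\nu',\frac12)$. The number $\nu'$ of fair coins is Poisson, with mean
$$c\Big(1-\int|2p-1|\,d\rho\Big)\ge c\big(1-\sqrt{1-2r}\big)\ge cr.$$
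Conditioning lowers entropy, and $H(\mathrm{Bin}(k,\frac12))$ increases with $k$. This gives the lower bound in (13). The bound $F\le cb$ follows from subadditivity and $h(p)\le2\sqrt{pq}$. The bound $F\le\Phi_c$ follows as in Section 2.

Next add one fair coin to $\zeta$, and let $\sigma_1=\pm1$ be its spin. Let $m$ be the mean of $\sigma_1$ given $z$ and the total. Then $B(z)=\mathbb E[\sqrt{1-m^2}\mid z]$, so $J\le\mathbb Em^2$. If we also condition on the $p_i$ and the choices above, $m$ is replaced by the average of $\nu'+1$ fair spins. By Jensen's inequality,
$$J\le\mathbb E\frac1{\nu'+1}\le\frac1{cr},$$
which completes (12).

Finally add two fair coins. Given $z$, the total equals $k+1$ with probability $w_k=\frac14(z_{k-1}+2z_k+z_{k+1})$. Let $m_1$ and $m_2$ be the corresponding conditional means of $\sigma_1$ and $\sigma_1\sigma_2$. Then
$$z_k=w_k(1-m_2),\qquad z_k^2-z_{k-1}z_{k+1}=4w_k^2(m_1^2-m_2).$$
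If $m_2\le\frac12$, the $k$-th term of $\Theta$ is at most $128\,w_k(m_1^2-m_2)^2$. Otherwise it is at most $z_k\le2w_km_2^2$. Thus $\mathbb E\Theta\le256\,\mathbb E(m_1^4+m_2^2)$.

Under the finer conditioning, $m_1$ is replaced by the average of $\nu'+2$ fair spins, and $m_2$ by the average of their pairwise products. The fourth moment of the first is at most $3/(\nu'+2)^2$, and the second moment of the second is $2/((\nu'+1)(\nu'+2))$. By Jensen's inequality,
$$\mathbb E\Theta\le1280\ \mathbb E\frac1{(\nu'+1)(\nu'+2)}\le\frac{1280}{(cr)^2}.$$
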